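\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{re}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\diag}{diag}

\title{Allocation Limits of Bayesian Uncertainty Directed Designs\\
with Non-Additive Information Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Bayesian uncertainty directed (BUD) design randomizes each patient with probabilities proportional to the $h$-th power of the expected information gains. Ventz, Cellamare, Bacallado and Trippa found the limit of the allocation proportions for an information measure that is additive across arms, and left the non-additive case open. We consider the posterior variance of a smooth vector of estimands, in exponential family models whose arms may share parameters. Under non-degeneracy conditions the proportions converge almost surely to the optimal design for an $\ell^{1+1/h}$ budget, and we give an efficiency bound and a central limit theorem. We then analyze the measure that those authors singled out, the posterior variance of the positive parts of the treatment effects. If some arm is at least as good as the control, we determine the exact set of limit points of the proportions. Inferior arms receive $1+1/(2h)$ times the Lai--Robbins number of patients. Convergence fails precisely when one arm ties with the control and another is not inferior to it.

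\medskip\noindent
{\bf Keywords:} Multi-arm clinical trials, Optimal design, Response-adaptive randomization, Stochastic approximation.
\end{abstract}

\section{Introduction}

We study how a Bayesian uncertainty directed (BUD) design divides patients among the arms of a large trial. These designs were introduced by Ventz, Cellamare, Bacallado and Trippa \cite{VCBT}. The investigator chooses an information measure $u$, computes the expected gain $\Delta_t(a)$ from one more patient on arm $a$, and randomizes with probabilities proportional to $\Delta_t(a)^h$.

The asymptotic result of \cite{VCBT} (Lemma 1, Remark 1 and Examples 1--2 there) concerns normal or binary outcomes with independent conjugate priors and $u=-\sum_a\Var(\theta_a\mid\Sigma_t)$, where $\theta_a$ is the mean outcome on arm $a$ and $\Sigma_t$ denotes the data. If $\sigma_a^2$ is the outcome variance, the allocation proportions converge almost surely to
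\begin{equation}\label{old}
\rho_a\propto\sigma_a^{2h/(1+2h)} .
\end{equation}
The proof compares two arms at a time, which is possible because $u$ is additive across arms. Non-additive measures are left open in \cite[Section 2.1]{VCBT}. The example given there, motivated by trials in which some treatments may be worse than the control, is up to an additive constant
\begin{equation}\label{trunc}
u(\Sigma_t)=-\sum_{a=1}^K\Var\big((\theta_a-\theta_0)^+\mid\Sigma_t\big).
\end{equation}

Two later papers are closest to ours. Bonsaglio et al.\ \cite{BFVT} keep the additive measure. They extend \eqref{old} to natural exponential families and some other one-parameter models, and prove asymptotic normality for two arms. Kotecha et al.\ \cite{KVFT} obtain an almost sure limit in factorial trials with binary outcomes, when the measure is the total posterior variance of the model coefficients. We know of no convergence theorem for BUD designs with general estimands and shared parameters, and of no asymptotic result for \eqref{trunc}.

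We address both problems. Theorem \ref{main} shows that, for smooth estimands, a BUD design minimizes the asymptotic variance subject to a bound on the $\ell^{1+1/h}$ norm of the sample sizes. Formula \eqref{old} is the diagonal case. Theorem \ref{clt} gives asymptotic normality for any number of arms. Theorem \ref{ties} shows that \eqref{trunc} behaves differently. For instance, if there are two or more experimental arms and none differs from the control, then almost surely the share of each has lower limit $0$ and upper limit $1/2$. Theorem \ref{inferior} treats trials in which every experimental arm is strictly inferior. There we obtain the limit when $h=1$ or $K=1$, and only two-sided bounds otherwise.

Our arguments draw on several lines of work. Sequential construction of optimal designs from directional derivatives goes back to Wynn \cite{Wynn}, and Atkinson \cite{Atkinson} used these derivatives to bias a coin. Kujala \cite{Kujala} proved asymptotic optimality of non-randomized entropy minimization, and \cite{Mittal} relates posterior variance minimization for a scalar estimand to optimal design. Logarithmic sampling of inferior arms is familiar from bandit problems \cite{LR} and expected improvement rules \cite{Ryzhov}. Han \cite{Han} showed that under Thompson sampling the shares of tied optimal arms have a non-degenerate limit law. We credit specific techniques where they are used.

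Section \ref{sec:smooth} treats smooth estimands and Section \ref{sec:trunc} treats the measure \eqref{trunc}. Section \ref{sec:disc} discusses what remains open. The proofs are collected in the appendix.

\section{BUD Designs with Non-Additive Information Measures}\label{sec:smooth}

Patient $t$ receives arm $A_t\in\A=\{0,\dots,K\}$ and has outcome $Y_t$. Let $\Sigma_t$ be the history of the first $t$ patients, $N_t=(N_{a,t})_{a\in\A}$ the vector of sample sizes, and $\widehat p_t=N_t/t$. A subscript $t$ on $\E$, $\PP$, $\Var$ or $\Cov$ refers to the posterior given $\Sigma_t$. Almost sure statements refer to data generated under a fixed parameter $\ts$. The design has three ingredients.

\medskip
\textsf{Step (1) - Outcome model:} The parameter lies in an open convex set $\Theta\subset\R^m$. Outcomes on arm $a$ have density
\[
f_a(y\mid\theta)=\exp\{\theta^\top T_a(y)-b_a(\theta)\}
\]
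with respect to a measure $\nu_a$. The Fisher information is $I_a(\theta)=\nabla^2b_a(\theta)$, and we write $I_a=I_a(\ts)$. Its kernel $V_a$ does not depend on $\theta$, and consists of the directions along which $f_a(\cdot\mid\theta)$ is unchanged. We assume $\bigcap_aV_a=\{0\}$.

\medskip
\textsf{Step (2) - Estimands:} For a vector-valued function $g$ on $\Theta$ we set
\[
u(\Sigma_t)=-\tr\Var_t\big(g(\theta)\big),\qquad
\Delta_t(a)=\E_t[u(\Sigma_{t+1})\mid A_{t+1}=a]-u(\Sigma_t).
\]
By the law of total variance, $\Delta_t(a)=\tr\Var_t(\E_{t+1}g\mid A_{t+1}=a)$.

\medskip
\textsf{Step (3) - Randomization:} For a constant $0<h<\infty$, patient $t+1$ receives arm $a$ with probability
\[
r_{a,t}=\Delta_t(a)^h\Big/\sum_b\Delta_t(b)^h .
\]
If all gains vanish, we take $r_t$ uniform.

\subsection{The Limit of the Allocation Proportions}

We use three conditions. In the last one, a \emph{summary} of arm $a$ means a strictly increasing function of $\PP_\theta(Y\in D\mid A=a)$, for some set $D$ of outcomes. Response probabilities, log odds and normal means are summaries.
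\begin{itemize}
\item[(A1)] The prior has a positive continuous density $\varpi$ on $\Theta$. The function $g$ is continuous, and is $C^1$ near $\ts$ with Jacobian $G$ at $\ts$. Moreover $(1+|g|^2)\varpi\le C(1+|\theta|)^{-m-1}$, and $f_a(y\mid\cdot)$ is bounded for each $a$ and $y$.
\item[(A2)] For every $S\subset\A$, the space $\bigcap_{a\in S}V_a$ is either $\{0\}$ or not contained in $\ker G$. For $S=\emptyset$ this space is $\R^m$.
\item[(A3)] For any arms $a\ne b$ there are summaries $\mu_1,\dots,\mu_J$ of $a$ which determine its outcome distribution, and summaries $\mu'_1,\dots,\mu'_J$ of $b$, such that each $\mu_j-\mu_j'$ is a linear function of $g$.
\end{itemize}
Condition (A2) says that any set of arms which identifies $g$ to first order also identifies $\theta$. It excludes only a finite union of proper subspaces of matrices $G$. Condition (A3) says that $g$ contains the contrasts between arms.

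For $n\in[0,\infty)^{\A}$ let $M(n)=\sum_an_aI_a$, with smallest eigenvalue $\lambda(n)$. When $\lambda(n)>0$, define
\[
\Psi(n)=\tr\big(GM(n)^{-1}G^\top\big),\qquad
d_a(n)=-\partial_a\Psi(n)=\tr\big(GM(n)^{-1}I_aM(n)^{-1}G^\top\big),
\]
and $H_a(n)=d_a(n)^h/\sum_bd_b(n)^h$. Let $\mathcal S$ be the set of probability vectors $p$ with $\lambda(p)>0$. Write $\lambda_t=\lambda(N_t)$ and $\mathcal E=\{\lambda_t\to\infty\}$. Thus $\mathcal E$ is the event that the arms assigned infinitely often identify $\theta$.

The following lemma approximates the gains. It assumes nothing about the relative growth of the sample sizes.

\begin{lem}\label{gain}
Under (A1), almost surely on $\mathcal E$,
\[
\Delta_t(a)=d_a(N_t)+o(\lambda_t^{-2}),\qquad -u(\Sigma_t)=\Psi(N_t)+o(\lambda_t^{-1}).
\]
\end{lem}

\begin{thm}\label{main}
Assume (A1) and (A2), and let $q=1+1/h$.
\begin{itemize}
\item[(i)] The function $\Psi(p)\|p\|_q$ has a unique minimizer $\rho$ on $\mathcal S$. It is the only solution of $\rho=H(\rho)$ in $\mathcal S$, and
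\begin{equation}\label{eff}
\Psi(\rho)\le(K+1)^{1/(1+h)}\min_{\mathcal S}\Psi .
\end{equation}
\item[(ii)] Almost surely on $\mathcal E$, we have $\widehat p_t\to\rho$, $r_t\to\rho$ and $-t\,u(\Sigma_t)\to\Psi(\rho)$.
\item[(iii)] If (A3) also holds, then $\mathcal E$ has probability one.
\end{itemize}
\end{thm}

\begin{re}
The exponent in \eqref{eff} is sharp. Take normal arms with a common mean $g(\theta)=\theta$, and let $I_0=K^{1/(1+h)}$ and $I_a=1$ for $a\geq1$. Then $\rho_a\propto I_a^h$ and $M(\rho)\le2$, so $\Psi(\rho)\ge\frac12K^{1/(1+h)}\min\Psi$. Part (iii) needs some condition such as (A3). With independent uniform priors on two response probabilities $\mu_0,\mu_1$, and $g=(\mu_0,(\mu_1-\frac12)^2)$, the gain of arm 1 is zero and that arm is never assigned.
\end{re}

\begin{re}\label{hinf}
If $h$ is replaced by any sequence $h(t)\to\infty$, then under (A1) and (A2) we have $-t\,u(\Sigma_t)\to\min_{\mathcal S}\Psi$ almost surely on $\mathcal E$. We prove this together with Theorem \ref{main}.
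\end{re}

\begin{ex}{\bf Separate parameters.}
Let the outcomes be normal with known variances, or binary, with unrelated means $\mu_0,\dots,\mu_K$. Regard $g$ as a function of $\mu$ and put $s_a=\sigma_a|\partial g/\partial\mu_a|$ at the true value. Condition (A2) says that all $s_a$ are positive. Since $\Psi(p)=\sum_as_a^2/p_a$, we obtain $\rho_a\propto s_a^{2h/(1+2h)}$, whether or not the prior is a product. For $g=\mu$ with normal or beta priors, (A1)--(A3) hold and we recover \eqref{old}. They also hold for $g=(\mu_a-\mu_0)_{a\ge1}$, where $s_0=\sqrt K\sigma_0$.
\end{ex}

\begin{ex}{\bf Dose--response and factorial trials.}
Let the response probability $\mu_a$ satisfy $\operatorname{logit}\mu_a=x_a^\top\theta$, where the vectors $x_a$ are distinct and span $\R^m$, and take a normal prior. The number of arms may exceed $m$, and each gain then depends in general on all the sample sizes. Let $g$ be the coefficient vector, the vector of differences $\mu_a-\mu_0$, or the vector of log odds ratios against the control. Conditions (A1) and (A3) are immediate. For (A2), note that a nonzero direction which fixes one $\mu_b$ changes some other $\mu_a$, and hence their contrast. So the proportions converge almost surely, for every $\ts$.
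\end{ex}

\subsection{Fluctuations Around the Limit}

Define $M(n;\theta)$, $d_a(n;\theta)$ and $H(n;\theta)$ as above, with $\theta$ in place of $\ts$.

\begin{thm}\label{clt}
Assume (A1)--(A3), that $g$ is $C^3$ and $\varpi$ is $C^2$ near $\ts$, and that all $\rho_a$ are positive. Let $Q=-\partial_nH(\rho;\ts)$, $B=\partial_\theta H(\rho;\ts)$ and $B_s=\int_0^se^{-Qx}B\,dx$. Then $\sqrt t(\widehat p_t-\rho)$ converges in distribution to a centered normal vector with covariance
\begin{equation}\label{cov}
\int_0^\infty e^{-s}\Big\{e^{-Qs}(\diag\rho-\rho\rho^\top)e^{-Q^\top s}+B_sM(\rho)^{-1}B_s^\top\Big\}\,ds .
\end{equation}
\end{thm}

For two normal arms and the additive measure, \eqref{cov} gives the variance $\rho_0\rho_1/(1+4h)$ found in \cite{BFVT}. For two binary arms it adds the term
\[
\frac{2h^2\rho_0^2\rho_1^2}{(1+2h)(1+4h)}\sum_{a=0}^1\frac{(1-2\mu_a)^2}{\rho_a\sigma_a^2}.
\]
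This term vanishes as $h\to0$, in agreement with equal randomization. The corresponding term in Corollary 2 of the arXiv version of \cite{BFVT} has a different constant and does not vanish.

\section{Controlled Multi-Arm Trials with Truncated Effects}\label{sec:trunc}

We turn to the measure \eqref{trunc}, in the setting for which it was proposed. Outcomes are binary, $\theta_a$ now denotes the response probability of arm $a$, and the priors are independent $\mathrm{Beta}(\alpha_a,\beta_a)$. The true parameter is any $\ts\in(0,1)^{K+1}$. Theorem \ref{main} does not settle this case, because (A2) fails when an arm is inferior to the control and $g$ is not differentiable when an arm ties with it.

Put $\kappa=1+2h$, $v(x)=x(1-x)$, $\sigma_a^2=v(\ts_a)$ and
$\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.
We often omit the index $t$ from the quantities
\begin{gather*}
n_{a,t}=\alpha_a+\beta_a+N_{a,t},\qquad \bar\theta_{a,t}=\E_t\theta_a,\qquad \pi_{a,t}=\PP_t(\theta_a>\theta_0),\\
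w_{a,t}=\E_t[v(\theta_a)\mid\theta_a>\theta_0],\qquad \tilde w_{a,t}=\E_t[v(\theta_0)\mid\theta_a>\theta_0].
\end{gather*}
Our analysis starts from an exact expression for the gains.

\begin{lem}\label{exact}
For the measure \eqref{trunc},
\[
\Delta_t(a)=\frac{\pi_a^2w_a^2}{n_a^2\,v(\bar\theta_a)}\quad(a\ge1),\qquad
\Delta_t(0)=\frac{\sum_{a=1}^K\pi_a^2\tilde w_a^2}{n_0^2\,v(\bar\theta_0)} .
\]
\end{lem}

\subsection{Trials with an Arm at Least as Good as the Control}

Let $\A_+$, $\A_=$ and $\A_-$ be the sets of experimental arms with $\ts_a>\ts_0$, $\ts_a=\ts_0$ and $\ts_a<\ts_0$. Define
\begin{gather*}
\mathcal Y=\{y\in[0,1]^K:\ y_a=1\text{ on }\A_+,\ y_a=0\text{ on }\A_-\},\\
\chi(y)=\Big(\big(\sigma_0^2\textstyle\sum_ay_a\big)^h,\ (\sigma_1^2y_1)^h,\ \dots,\ (\sigma_K^2y_K)^h\Big).
\end{gather*}
Let $\mathcal C$ be the closed convex cone generated by $\chi(\mathcal Y)$. Let $\mathcal P$ be the set of probability vectors $p$ such that $(p_0^\kappa,\dots,p_K^\kappa)\in\mathcal C$.

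\begin{thm}\label{ties}
Suppose that $k=|\A_+\cup\A_=|\ge1$. The following statements hold almost surely.
\begin{itemize}
\item[(i)] For every $a\in\A_-$,
\[
\frac{N_{a,t}}{\log t}\to\frac{1+1/(2h)}{\kl(\ts_a,\ts_0)} .
\]
\item[(ii)] The set of limit points of $(\widehat p_t)$ is exactly $\mathcal P$.
\item[(iii)] If $\A_==\emptyset$ or $k=1$, then $\widehat p_t$ converges. The limit is proportional to $(k\sigma_0^2)^{h/\kappa}$ on the control, $\sigma_a^{2h/\kappa}$ on $\A_+\cup\A_=$, and $0$ on $\A_-$. In all other cases $\liminf\widehat p_{a,t}=0<\limsup\widehat p_{a,t}$ for every $a\in\A_=$.
\end{itemize}
\end{thm}

The constant in (i) is $1+1/(2h)$ times that of Lai and Robbins \cite{LR}, with the control in the role of the best arm.

\begin{ex}{\bf The global null hypothesis.}
Suppose all response probabilities are equal and $K\ge2$. Since $\chi_a\le\chi_0$, every $p\in\mathcal P$ has $p_a\le p_0$. Taking $y$ to be a coordinate vector gives a point of $\mathcal P$ that divides all patients equally between the control and one arm. Therefore, for every $h$ and every $a\geq1$,
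\[
\liminf\widehat p_{a,t}=0,\qquad\limsup\widehat p_{a,t}=\tfrac12\qquad\text{a.s.}
\]
When $h=1$, the limit points are all the probability vectors with $p_0^3=p_1^3+\dots+p_K^3$.
\end{ex}

\subsection{Trials in Which Every Experimental Arm Is Inferior}

For $\ts_a\le\ts_0$ define
\[
\Gamma_a(n_0,n_a)=\min_{x}\big\{n_0\kl(\ts_0,x)+n_a\kl(\ts_a,x)\big\}.
\]
The minimum is attained at $x_a=(n_0\ts_0+n_a\ts_a)/(n_0+n_a)$. If $\ts_a<\ts_0$, then $\Gamma_a(1,\cdot)$ is continuous and increases strictly from $0$. When all experimental arms are inferior, each $\Lambda>0$ therefore determines a unique $\xi(\Lambda)\in(0,\infty)^K$ with
\[
\Gamma_1(1,\xi_1)=\dots=\Gamma_K(1,\xi_K),\qquad\sum_{a=1}^K\sigma_a^{2h}\xi_a^\kappa=\Lambda\sigma_0^{2h}.
\]
The first set of equations equalizes large deviation rates, as in ranking and selection \cite{GJ,Russo}.

\begin{thm}\label{inferior}
Suppose $\ts_a<\ts_0$ for all $a\ge1$. Let $\Lambda_-=\min(1,K^{1-h})$ and $\Lambda_+=\max(1,K^{1-h})$. Almost surely, for all $a\geq 1$,
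\[
\xi_a(\Lambda_-)\le\liminf\frac{N_{a,t}}{N_{0,t}}\le\limsup\frac{N_{a,t}}{N_{0,t}}\le\xi_a(\Lambda_+).
\]
In particular every arm keeps a positive share of the patients. If $h=1$ or $K=1$, then $\widehat p_t$ converges to the probability vector proportional to $(1,\xi(1))$.
\end{thm}

\section{Discussion}\label{sec:disc}

For smooth estimands, Theorem \ref{main} gives the tuning parameter $h$ a precise meaning. Randomization replaces the budget $\sum_aN_a$ of optimal design theory with the budget $\sum_aN_a^{1+1/h}$, which favors balance. The resulting loss of precision is bounded by \eqref{eff} uniformly over the models we consider, so $h$ can be chosen to meet an asymptotic efficiency target.

For truncated effects, the design nearly stops enrolling on inferior arms, provided some experimental arm is not inferior. On the other hand, approximations of type I error rates cannot rest on an almost sure limit of the proportions, because in multi-arm null scenarios there is none.

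Two questions remain open. We have not decided whether the proportions converge when $K\ge2$, $h\ne1$ and every experimental arm is strictly inferior. We also do not determine whether $\widehat p_t$ has a limit in distribution when it fails to converge almost surely. All our results are asymptotic, and we have not assessed their accuracy at the sample sizes of actual trials.

\appendix
\section{Proofs}

The positive constants $c,C$ may change from line to line. They do not depend on $t$, but in pathwise arguments they may depend on the sample path. We write $x\asymp y$ for $cy\le x\le Cy$. We take the outcomes on each arm to be successive terms of an i.i.d.\ sequence, with independent sequences for different arms.

We often use L\'evy's extension of the Borel--Cantelli lemmas \cite[Theorem 12.15]{Williams}, which we call (BC). For adapted events $E_t$, the series $\sum 1_{E_t}$ and $\sum\PP(E_t\mid\Sigma_{t-1})$ are a.s.\ both finite or both infinite. In the second case the ratio of their partial sums tends to one.

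\subsection{Proofs for Section \ref{sec:smooth}}

Part (a) of the next lemma is a version of the bound of Stewart \cite{Stewart} on scaled pseudoinverses.

\begin{lem}\label{matrix}
The following bounds hold uniformly over all $n$ with $\lambda=\lambda(n)>0$.
\begin{itemize}
\item[(a)] If $J_b$ are symmetric with $\frac12I_b\preceq J_b\preceq2I_b$, and $v\in V_a^\perp$, then $|(\sum_bn_bJ_b)^{-1}v|\le C|v|/\max(n_a,\lambda)$.
\item[(b)] Under (A2), $\Psi(n)\asymp\lambda^{-1}$ and $\max_ad_a(n)\asymp\lambda^{-2}$.
\end{itemize}
\end{lem}

\begin{proof}
There are finitely many orderings of the arms, so we may assume $n_0\ge\dots\ge n_K$. Let $W_j=\bigcap_{b<j}V_b$, and let $l$ be the last index with $W_l\ne\{0\}$. We have $M(n)\succeq n_l\sum_{b\le l}I_b$, and $w^\top M(n)w\le Cn_l|w|^2$ for $w\in W_l$. Hence $\lambda\asymp n_l$.

(a) The bound $2|v|/\lambda$ is clear. Let $|v|=1$ and $x=n_a(\sum_bn_bJ_b)^{-1}v$, and let $x_j$ be the orthogonal projection of $x$ on $W_j$. We show by induction that $|x-x_j|\le C$ for $j\le l+1$. This suffices, since $x_{l+1}=0$. The case $j=0$ is trivial. Assume the bound for some $j\le l$, and put $F=\sum_{b\ge j}n_bx_j^\top J_bx_j$. Multiplying $\sum_bn_bJ_bx=n_av$ by $x_j^\top$ gives
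\[
F=n_ax_j^\top v-\sum_{b\ge j}n_bx_j^\top J_b(x-x_j).
\]
The first term vanishes if $a<j$. If $a\ge j$, then $n_a\le n_j$ and $|x_j^\top v|\le C(x_j^\top J_ax_j)^{1/2}$. By Cauchy--Schwarz, $F\le C\sqrt{n_jF}$, so $x_j^\top I_jx_j\le 2F/n_j\le C$. The form $I_j$ vanishes on $W_{j+1}$ and is positive definite on its orthogonal complement in $W_j$. Thus $|x_j-x_{j+1}|\le C$.

(b) The upper bounds are immediate. By (A2) we can fix $w\in W_l$ with $Gw\ne0$. Then $|Gw|^2\le\Psi(n)\,w^\top M(n)w\le C\lambda\Psi(n)$. Since $\sum_aI_a$ is positive definite,
$\sum_ad_a(n)\ge c\|GM(n)^{-1}\|^2\ge c\Psi(n)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gain}]
The kernels $V_a$ do not depend on $\theta$. So for each $\varepsilon>0$ we have $(1-\varepsilon)I_a\preceq I_a(\theta)\preceq(1+\varepsilon)I_a$ near $\ts$. Choose a closed ball $\B\subset\Theta$, with center $\ts$ and radius $\eta$, on which this holds for $\varepsilon=1/2$ and $g$ is $C^1$. Take $\eta$ so small that $\E_{\ts}e^{8\eta|T_a|}<\infty$ for all $a$. On $\B$,
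\begin{equation}\label{env}
f_a(y\mid\theta)\ge cf_a(y\mid\ts)e^{-\eta|T_a(y)|},\qquad
|\nabla^jf_a(y\mid\theta)|\le Cf_a(y\mid\ts)e^{2\eta|T_a(y)|}\quad(j\le3).
\end{equation}
We work on $\mathcal E$ and write $M_t=M(N_t)$.

\emph{The maximum likelihood estimator.} Let $\ell_t$ be the log likelihood, which is concave. Its gradient at $\ts$ is $U_t=\sum_aU_{a,t}$, where $U_{a,t}\in V_a^\perp$ is a sum of $N_{a,t}$ centered i.i.d.\ terms. With $J_a(\theta)=\int_0^1I_a(\ts+s(\theta-\ts))\,ds$, the score equation on $\B$ reads
\[
\theta=\ts+\Big(\sum_aN_{a,t}J_a(\theta)\Big)^{-1}U_t .
\]
By Lemma \ref{matrix}(a), the last term has norm at most $C\sum_a|U_{a,t}|/\max(N_{a,t},\lambda_t)$, uniformly on $\B$. This tends to zero, by the strong law for arms assigned infinitely often and because $\lambda_t\to\infty$ for the others. Brouwer's theorem gives, for large $t$, a solution $\hat\theta_t$, and $\hat\theta_t\to\ts$.

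\emph{The posterior.} Let $\varphi_t(z)=\ell_t(\hat\theta_t+M_t^{-1/2}z)-\ell_t(\hat\theta_t)$, with $\ell_t=-\infty$ outside $\Theta$. By Taylor's formula and the comparison of information matrices above, $\varphi_t(z)\to-|z|^2/2$ locally uniformly. So eventually $\varphi_t\le-3$ on $|z|=3$, and concavity gives
\begin{equation}\label{tail}
\varphi_t(z)\le3-|z|\quad\text{for all }z.
\end{equation}
By (A1) and dominated convergence, the posterior density of $z=M_t^{1/2}(\theta-\hat\theta_t)$ converges to the standard normal density and is bounded by $Ce^{-|z|}$. Since $(1+|g|^2)\varpi$ is bounded, we also get
\[
\varepsilon_t:=\E_t[(1+|g|^2)1_{\theta\notin\B}]=O\big(e^{-c\sqrt{\lambda_t}}\big).
\]

\emph{Localization.} Both $\tr\Var_tg$ and $\tr\Var_tg-\Delta_t(a)$ are Bayes risks for estimating $g$ under squared loss, the second with one more observation. Let $R$ be either risk, and let $R'$ be its value when the posterior is conditioned on $\B$. Then $R\ge\PP_t(\B)R'$. The estimator that attains $R'$ is bounded by $\max_\B|g|$, and using it gives $R\le R'+C\varepsilon_t$. So conditioning on $\B$ changes $u$ and $\Delta_t(a)$ by $O(\varepsilon_t)$.

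\emph{The gain.} With primes denoting the conditioned posterior,
\begin{equation}\label{gainint}
\Delta'_t(a)=\int\frac{|\Cov'_t(g,f_a(y\mid\theta))|^2}{\E'_tf_a(y\mid\theta)}\,\nu_a(dy).
\end{equation}
If $\phi$ is $C^1$ on $\B$, then $\phi(\theta)-\phi(\hat\theta_t)=\nabla\phi(\ts)^\top M_t^{-1/2}z+o(\lambda_t^{-1/2})$ in posterior mean square, by dominated convergence. The same applies to $g$. Hence
\[
\Cov'_t(g,\phi)=GM_t^{-1}\nabla\phi(\ts)+o(\lambda_t^{-1}),\qquad
|\Cov'_t(g,\phi)|\le C\lambda_t^{-1}\max_\B|\nabla\phi| .
\]
Taking for $\phi$ the coordinates of $g$ gives the expansion of $u$. Now take $\phi=f_a(y\mid\cdot)$. By \eqref{env}, the integrand in \eqref{gainint} is at most $C\lambda_t^{-2}f_a(y\mid\ts)e^{5\eta|T_a(y)|}$. Dominated convergence, together with $I_a=\int\nabla f_a\nabla f_a^\top/f_a\,d\nu_a$ at $\ts$, gives the expansion of $\Delta_t(a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Remark \ref{hinf}]
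(i) On the cone $\{n\geq0:\lambda(n)>0\}$ the function $\Psi$ is convex, and $n\cdot d(n)=\Psi(n)$. The function $L(n)=\log(\Psi(n)\|n\|_q)$ is $C^1$ and invariant under scaling. By Lemma \ref{matrix}(b) its sublevel sets in $\mathcal S$ are compact, so it attains its minimum $L^\star$.

Fix $p\in\mathcal S$ and write $d=d(p)$. The derivative of a norm in a direction $r$ is at most the norm of $r$. So for every probability vector $r$,
\begin{equation}\label{drift}
r\cdot\nabla L(p)\le\frac{\|r\|_q}{\|p\|_q}\Big(1-\frac{\|p\|_q\|d\|_{1+h}}{\Psi(p)}\Big)
+\frac{\|r\|_q\|d\|_{1+h}-r\cdot d}{\Psi(p)} .
\end{equation}
The exponents $q$ and $1+h$ are conjugate, and $r=H(p)$ is exactly the case of equality in H\"older's inequality. For this $r$ the last term vanishes. Next, if $\|n\|_q=\|p\|_q$, convexity gives
\begin{equation}\label{convex}
\Psi(n)\ge2\Psi(p)-n\cdot d\ge2\Psi(p)-\|p\|_q\|d\|_{1+h}.
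\end{equation}

If $p$ minimizes $L$, all partial derivatives of $L$ at $p$ are nonnegative. Then \eqref{drift} with $r=H(p)$ yields $\|p\|_q\|d\|_{1+h}\le\Psi(p)=p\cdot d$, which forces $p=H(p)$. Conversely, if $p=H(p)$, the right side of \eqref{convex} equals $\Psi(p)$, and the second inequality there is strict unless $n=p$. So $p$ is the unique minimizer. Finally, \eqref{eff} follows from $(K+1)^{-1/(1+h)}\le\|p\|_q\le1$ on $\mathcal S$.

(ii) We first show that $\widehat p_t$ stays away from singular designs. An arm with the largest gain is assigned with probability at least $1/(K+1)$. By (BC), this happens at a positive fraction of all times. By Lemmas \ref{gain} and \ref{matrix}(b), such an arm has $d_a(N_t)\ge c\lambda_t^{-2}$ for large $t$. Writing $e_a$ for the $a$-th coordinate vector, we then have
\[
\Psi(N_t)-\Psi(N_t+e_a)=d_a(N_t)+O(\lambda_t^{-3})\ge c\Psi(N_t)^2 .
\]
Thus $1/\Psi(N_t)$ increases by at least $c$ at those times, and it never decreases. Hence $\lambda_t\ge ct$, and $\widehat p_t$ eventually lies in a compact subset of $\mathcal S$. Lemma \ref{gain} now gives $r_t=H(\widehat p_t)+o(1)$.

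Take for $n$ in \eqref{convex} a multiple of a minimizer of $L$. This shows that the bracket in \eqref{drift} is at most $e^{L^\star-L(p)}-1\le 0$. Put $x_t=L(\widehat p_t)-L^\star$. Scale invariance gives $x_{t+1}-x_t=t^{-1}\{\partial_{A_{t+1}}L(\widehat p_t)+o(1)\}$. Since $\|r\|_q/\|p\|_q\ge1/(K+1)$,
\[
x_{t+1}-x_t\le\frac1t\Big\{-\frac{1-e^{-x_t}}{K+1}+o(1)\Big\}+\zeta_{t+1},\qquad
\zeta_{t+1}=\frac{(e_{A_{t+1}}-r_t)\cdot\nabla L(\widehat p_t)}t .
\]
For each $j$, the martingale $\sum_t\zeta_{t+1}1\{\lambda(\widehat p_t)\ge1/j\}$ is bounded in $L^2$. So the tails of $\sum_t\zeta_{t+1}$ tend to zero a.s.\ on $\mathcal E$.

We finish as in Lemma 1 of \cite{VCBT}. Fix $\varepsilon>0$. For large $t$ the term in braces is below $-c$ whenever $x_t\ge\varepsilon$. As $\sum1/t=\infty$, the sequence returns below $\varepsilon$ infinitely often. Its increments and the tails of $\sum\zeta_t$ tend to zero, so late excursions above $\varepsilon$ stay below $2\varepsilon$. Therefore $x_t\to0$ and $\widehat p_t\to\rho$. The other two limits follow from Lemma \ref{gain}.

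For Remark \ref{hinf}, note that the proofs of Lemma \ref{gain} and of $\lambda_t\ge ct$ did not use the value of $h$. Repeat the rest of the argument with the conjugate exponents $1$ and $\infty$. The last term of \eqref{drift} at $(r_t,\widehat p_t)$ tends to zero because $h(t)\to\infty$. We obtain $\Psi(\widehat p_t)\to\min\Psi$, and Lemma \ref{gain} completes the proof.

(iii) Let $S$ be the set of arms assigned infinitely often, and suppose $W=\bigcap_{a\in S}V_a\neq\{0\}$. Write $\theta=\vartheta+w$ with $\vartheta\in W^\perp$ and $w\in W$. The likelihood of the data from $S$ depends only on $\vartheta$. Apply the proof of Lemma \ref{gain}, up to \eqref{tail}, to this submodel. It shows that this likelihood, normalized to a probability density in $\vartheta$, converges weakly to the point mass at the true value $\vartheta^\star$. The other arms eventually contribute a fixed, positive, bounded and continuous factor $\mathcal L(\theta)$.

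For continuous $\phi$ with $|\phi|\le C(1+|g|^2)$, the function
$\vartheta\mapsto\int_W(\phi\,\varpi\mathcal L1_\Theta)(\vartheta+w)\,dw$
is bounded and continuous at $\vartheta^\star$. This follows from (A1) by dominated convergence, since the relative boundary of the convex set $\Theta_W=(\ts+W)\cap\Theta$ is null. Therefore $\E_t\phi\to\E_\infty\phi$, where $\E_\infty$ refers to a law with positive density on $\Theta_W$. In particular, all gains are bounded.

Choose $b\in S$ and an arm $a$ with $W\not\subset V_a$, so that $a\notin S$. On $\Theta_W$ the outcome distribution of $b$ is constant and that of $a$ is not. By (A3) there are a vector $\beta$ and a set $D$ such that $P(\theta)=\PP_\theta(Y\in D\mid A=a)$ is not constant on $\Theta_W$, and $\beta^\top g$ is a strictly increasing function of $P$ there. By Cauchy--Schwarz,
\[
|\beta|\sqrt{\Delta_t(a)}\ge\Cov_t\big(\beta^\top\E_{t+1}g,\,1_{Y_{t+1}\in D}\mid A_{t+1}=a\big)
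=\Cov_t(\beta^\top g,P)\to\Cov_\infty(\beta^\top g,P)>0 .
\]
So $\liminf r_{a,t}>0$, and (BC) contradicts $a\notin S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
We use the following case of \cite[Theorem 2.3]{Zhang}. Let
\[
Z_{t+1}=Z_t+\{-F(Z_t)+\xi_{t+1}+\epsilon_{t+1}\}/(t+1),
\]
where $Z_t\to z^\star$ a.s., $F(z^\star)=0$, and $F$ has a Jacobian $J$ at $z^\star$ whose eigenvalues have real parts above $1/2$. Let $\xi_t$ be martingale differences with bounded conditional fourth moments, whose conditional covariances converge a.s.\ to a constant matrix $\Omega$. Let $\sum_{s\le t}\epsilon_s=o(\sqrt t)$ a.s. Then $\sqrt t(Z_t-z^\star)$ is asymptotically centered normal, with covariance $\int_0^\infty e^se^{-Js}\Omega e^{-J^\top s}ds$.

We first sharpen Lemma \ref{gain}, shrinking $\B$ if necessary. By Theorem \ref{main}, $\lambda_t\asymp t$. Let $\widehat M=M(N_t;\hat\theta_t)$ and $z=\widehat M^{1/2}(\theta-\hat\theta_t)$. By Taylor's formula, on $|z|\le\log^2t$ the posterior density of $z$ is proportional to
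\[
e^{-|z|^2/2}\big\{1+t^{-1/2}P_t(z)+O(t^{-1}(1+|z|^6))\big\},
\]
where $P_t$ is an odd cubic polynomial with bounded coefficients. The remaining region is negligible by \eqref{tail}. So $\theta-\hat\theta_t$ has first moments $O(t^{-1})$, second moments $\widehat M^{-1}+O(t^{-2})$, and third and fourth moments $O(t^{-2})$. For $\phi\in C^3(\B)$ it follows that
\[
\Cov'_t(g,\phi)=\partial_\theta g(\hat\theta_t)\widehat M^{-1}\nabla\phi(\hat\theta_t)+O(t^{-2})\|\phi\|_{C^3},\qquad
\E'_t\phi=\phi(\hat\theta_t)+O(t^{-1})\|\phi\|_{C^3}.
\]
With \eqref{env} and \eqref{gainint} this gives $\Delta_t(a)=d_a(N_t;\hat\theta_t)+O(t^{-3})$. Every $d_a(\rho)$ is positive because $\rho=H(\rho)$. Hence $r_t=H(\widehat p_t;\hat\theta_t)+O(1/t)$ a.s.

Let $Z_t=(\widehat p_t,U_t/t)$, which tends to $(\rho,0)$. The score equation is $\sum_a\widehat p_{a,t}\{\nabla b_a(\theta)-\nabla b_a(\ts)\}=U_t/t$. By the implicit function theorem, eventually $\hat\theta_t=\vartheta(Z_t)$, where $\vartheta(p,x)$ is smooth with $\partial_p\vartheta=0$ and $\partial_x\vartheta=M(\rho)^{-1}$ at $(\rho,0)$. The recursion above thus holds with $\epsilon_t=O(1/t)$, with $\xi_{t+1}=(e_{A_{t+1}}-r_t,\,U_{t+1}-U_t)$, and with $F(p,x)=(p-H(p;\vartheta(p,x)),\,x)$ near $(\rho,0)$. Here
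\[
J=\mathrm{Id}+\begin{pmatrix}Q&-BM(\rho)^{-1}\\0&0\end{pmatrix},\qquad
\Omega=\begin{pmatrix}\diag\rho-\rho\rho^\top&0\\0&M(\rho)\end{pmatrix}.
\]

It remains to check the eigenvalues. Differentiation gives $Q=(\mathrm{Id}-\rho\mathbf 1^\top)Q_0$, where $Q_0=h\diag(\rho_a/d_a(\rho))\nabla^2\Psi(\rho)$. As a product of a positive definite and a positive semidefinite matrix, $Q_0$ has real nonnegative eigenvalues. Homogeneity gives $Q_0\rho=2h\rho$ and $Q\rho=0$, and the two matrices induce the same map modulo $\rho$. So the eigenvalues of $Q$ are nonnegative and those of $J$ are at least one. The upper left block of the limiting covariance is \eqref{cov}.
\end{proof}

\subsection{Proofs for Section \ref{sec:trunc}}

\begin{proof}[Proof of Lemma \ref{exact}]
Let $g_b=(\theta_b-\theta_0)^+$. A response on arm $a$ changes $\E_tg$ by $\Cov_t(g,\theta_a)/\bar\theta_a$, and a failure changes it by $-\Cov_t(g,\theta_a)/(1-\bar\theta_a)$. Hence $\Delta_t(a)=|\Cov_t(g,\theta_a)|^2/v(\bar\theta_a)$. The posterior density $f$ of $\theta_a$ satisfies $(vf)'(x)=n_a(\bar\theta_a-x)f(x)$. Integration by parts gives Stein's identity for the beta law, $\Cov_t(g,\theta_a)=\E_t[v(\theta_a)\partial_ag]/n_a$. Both formulas follow.
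\end{proof}

\begin{lem}\label{beta}
Almost surely every arm is assigned infinitely often, and the following hold.
\begin{itemize}
\item[(a)] If $a\in\A_+$, then $\pi_a\to1$, $w_a\to\sigma_a^2$ and $\tilde w_a\to\sigma_0^2$.
\item[(b)] If $a\in\A_=\cup\A_-$, then $w_a$ and $\tilde w_a$ both equal $v(x_a)+o(1)$, and $-\log\pi_a=\Gamma_a(n_0,n_a)+o(n_0\wedge n_a)$.
\item[(c)] Let $a\in\A_=$ and $z_b=\sqrt{n_b}(\bar\theta_b-\ts_0)$. Then $\pi_a\ge c\exp\{-C(z_0^2+z_a^2)\}$. Along times at which $z_0$ and $z_a$ are bounded,
\[
\pi_a=\Phi\bigg(\frac{\bar\theta_a-\bar\theta_0}{\sigma_0\sqrt{1/n_a+1/n_0}}\bigg)+o(1),
\]
where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{lem}

\begin{proof}
The posterior of each $\theta_b$ either is eventually a fixed beta law or converges to the point mass at $\ts_b\in(0,1)$. If arm $a$ is assigned finitely often, Lemma \ref{exact} therefore shows that $\Delta_t(a)$ has a positive limit. All gains are at most $K$, so $\liminf r_{a,t}>0$, contrary to (BC). Thus $n_b\to\infty$ and $\bar\theta_b\to\ts_b$ for all $b$, which also proves (a).

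By Stirling's formula, the posterior density of $\theta_b$ is
\begin{equation}\label{stirling}
(1+o(1))\sqrt{\frac{n_b\sigma_b^2}{2\pi}}\;\frac{\exp\{-n_b\kl(\bar\theta_b,x)\}}{v(x)},\qquad\text{uniformly in }0<x<1.
\end{equation}
For (b), it suffices to consider subsequences along which $n_b/(n_0\wedge n_a)\to c_b\in[1,\infty]$ for $b=0,a$. By \eqref{stirling}, the posterior of $(\theta_0,\theta_a)$ satisfies a large deviation principle on $[0,1]^2$ with speed $n_0\wedge n_a$. The rate is $c_0\kl(\ts_0,x)+c_a\kl(\ts_a,y)$, where $\infty\cdot0=0$. On $\{y\ge x\}$ the rate has the unique minimizer $x=y=\lim x_a$, and its minimum is $\lim\Gamma_a(n_0,n_a)/(n_0\wedge n_a)$. One of $c_0,c_a$ equals one, and the rate is continuous in the corresponding coordinate. So the infimum over the open set $\{y>x\}$ is the same. This gives the estimate of $\pi_a$. It also shows that the posterior conditioned on $\theta_a>\theta_0$ concentrates at the minimizer, which gives the estimates of $w_a$ and $\tilde w_a$.

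For (c), use $\pi_a\ge\PP_t(\theta_a>\ts_0)\PP_t(\theta_0<\ts_0)$. Integrate \eqref{stirling} over the interval of length $n_b^{-1/2}$ on the appropriate side of $\ts_0$, where $n_b\kl(\bar\theta_b,x)\le C(1+z_b^2)$. This gives the lower bound. The last claim holds because, by \eqref{stirling}, the posterior of $\sqrt{n_b}(\theta_b-\bar\theta_b)$ converges to $N(0,\sigma_0^2)$ for $b=0,a$.
\end{proof}

The next lemma removes the normalization in $r_t$ by a change of time, a device familiar from urn models \cite{Pemantle}. Put $\delta_t=1/\sum_b\Delta_t(b)^h$ and $D_t=\sum_{s<t}\delta_s$.

\begin{lem}\label{clock}
Almost surely, for every $a\in\A$,
\begin{equation}\label{key}
n_{a,t}^\kappa\sim\kappa\sum_{s<t}\delta_s\big(n_{a,s}^2\Delta_s(a)\big)^h .
\end{equation}
Moreover $n_{0,t}\asymp t$ and $D_t\ge ct^\kappa$.
\end{lem}

\begin{proof}
Let $R_t=\sum_{s<t}r_{a,s}$. By (BC), $R_t\sim n_{a,t}\to\infty$. The sum in \eqref{key} equals
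\[
\sum_{s<t}n_{a,s}^{2h}r_{a,s}\sim\sum_{s<t}R_s^{2h}(R_{s+1}-R_s)\sim R_t^\kappa/\kappa .
\]
By Lemmas \ref{exact} and \ref{beta}, $n_a^2\Delta_t(a)\asymp\pi_a^2$ for $a\geq1$, and $n_0^2\Delta_t(0)\asymp\sum_{a}\pi_a^2\le K$. So \eqref{key} gives $n_0^\kappa\asymp\sum_{a\ge1}n_a^\kappa$ and $n_0^\kappa\le CD_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ties}]
(i) By Lemma \ref{beta}(a), (c) and the law of the iterated logarithm, $\pi_b=t^{o(1)}$ for $b\in\A_+\cup\A_=$. Hence $\Delta_t(0)=t^{-2+o(1)}$, and for $a\in\A_-$,
\begin{equation}\label{rinf}
r_{a,t}\le\{\Delta_t(a)/\Delta_t(0)\}^h\le t^{2h+o(1)}\pi_a^{2h}.
\end{equation}
Since $\Gamma_a(n_0,n_a)\ge\Gamma_a(1,1)(n_0\wedge n_a)\ge cn_a$, eventually $\pi_a\le e^{-cn_a}$. For a large integer $C$, the probabilities \eqref{rinf} are therefore summable over the times at which $n_a\ge C\log t$. By (BC), arm $a$ is assigned at finitely many such times, so $n_a=O(\log t)$.

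Now $n_a/n_0\to0$, and Lemma \ref{beta}(b) gives $-\log\pi_a\sim\gamma n_a$ with $\gamma=\kl(\ts_a,\ts_0)$. When $2h\gamma n_a\ge(\kappa+\varepsilon)\log t$, the bound \eqref{rinf} is at most $t^{-1-\varepsilon+o(1)}$. Another use of (BC) gives $\limsup n_a/\log t\le\kappa/(2h\gamma)$. In the other direction, Lemma \ref{clock} gives
\[
n_{a,t}^\kappa\ge cD_t\min_{s<t}\pi_{a,s}^{2h}\ge ct^\kappa\exp\{-(2h\gamma+o(1))n_{a,t}\}.
\]
Taking logarithms proves (i). We also obtain
\begin{equation}\label{negl}
\pi_{a,t}=t^{-\kappa/(2h)+o(1)},\qquad r_{a,t}\to0\qquad(a\in\A_-).
\end{equation}

(ii) Define $y_t\in\mathcal Y$ by $y_{a,t}=\pi_{a,t}^2$ for $a\in\A_=$. Then $\sum_ay_{a,t}=t^{o(1)}$. By Lemmas \ref{exact} and \ref{beta} and by \eqref{negl},
\begin{equation}\label{chi}
\big(n_{a,t}^2\Delta_t(a)\big)^h\sim\chi_a(y_t)\qquad(a\in\A\setminus\A_-).
\end{equation}
With \eqref{key} and (i), this gives $(n_{a,t}^\kappa)_{a\in\A}=\kappa\sum_{s<t}\delta_s\chi(y_s)+o(t^\kappa)$. So every limit point of $\widehat p_t$ lies in $\mathcal P$. If $\A_==\emptyset$, then $\mathcal P$ is a single point and (ii) is proved.

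Suppose now that $\A_=\neq\emptyset$. We show that the outcomes can steer the design close to any point of $\mathcal P$, and that they do so infinitely often. The idea of treating noise as a control comes from the support theorem for diffusions \cite{SV}. Let $\mathcal T=\A_=\cup\{0\}$. For $b\in\mathcal T$, let $S_b(i)$ be the sum of the first $i$ centered outcomes of arm $b$, interpolated linearly. Put
\[
X_t=\big(\widehat p_t,\ (S_b(N_{b,t})/\sqrt t)_{b\in\mathcal T}\big).
\]

\emph{Step 1: almost surely $X_t$ has a finite limit point $(p,x)$ with $p_a>0$ for all $a\notin\A_-$.}
For the control and for $a\in\A_+$, Lemma \ref{clock} and \eqref{chi} give $n_a\asymp t$. For the tied arms, let
\[
R_t=\max_{b\in\mathcal T}\ \max_{1\le i\le t}\frac{S_b(i)^2}{i\sqrt{1+\log(t/i)}} .
\]
Hoeffding's maximal inequality, applied on the blocks $te^{-j-1}<i\le te^{-j}$, gives
\[
\PP(R_t>R)\le2|\mathcal T|\sum_{j\ge0}\exp\big(-2R\sqrt{1+j}/e\big).
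\]
So $(R_t)$ is tight, and $\liminf R_t<\infty$ a.s.\ by Fatou's lemma. Restrict $t$ to a sequence on which $R_t$ is bounded. Then $X_t$ is bounded. Let $a\in\A_=$, and let $s_0$ be a time by which every arm has been assigned. For $s_0\le s\le t$ we have $N_{0,s}\ge cN_{a,s}$, so Lemma \ref{beta}(c) gives
\[
\pi_{a,s}\ge c\exp\Big\{-C\sqrt{1+\log(t/N_{a,s})}\Big\}\ge cN_{a,s}/t .
\]
Thus $\Delta_s(a)\ge ct^{-2}$ for these $s$, and
$N_{a,t}\sim\sum_{s<t}\delta_s\Delta_s(a)^h\ge ct^{-2h}(D_t-D_{s_0})\ge ct$.

\emph{Step 2: every continuation occurs.}
Let $\mathcal F$ be the space of continuous $f:[0,\infty)\to\R^{\mathcal T}$ with $f(0)=0$, under locally uniform convergence. Define $\omega_t\in\mathcal F$ by
\[
\omega_{b,t}(\tau)=\{S_b(N_{b,t}+t\tau)-S_b(N_{b,t})\}/\sqrt t .
\]
We claim that almost surely, for every limit point $(p,x)$ of $X_t$ and every $f\in\mathcal F$, there are times $t_j\to\infty$ with $X_{t_j}\to(p,x)$ and $\omega_{t_j}\to f$.

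Let $O$ be an open set of states and $O'$ a nonempty open subset of $\mathcal F$. Given $\Sigma_t$, the unused outcomes form independent i.i.d.\ sequences. By Donsker's theorem and the full support of Wiener measure, there is a deterministic $c>0$ with $\PP(\omega_t\in O'\mid\Sigma_t)\ge c$ for all large $t$. Let $E_i=\bigcup_{t\ge i}\{X_t\in O,\ \omega_t\in O'\}$. Then $\PP(E_i\mid\Sigma_t)\ge c\,1\{X_t\in O\}$ for large $t$. Every outcome is eventually observed, so $\PP(E_i\mid\Sigma_t)\to1_{E_i}$ by L\'evy's zero--one law. Hence all the $E_i$ occur a.s.\ on the event that $X_t\in O$ infinitely often. Letting $O$ and $O'$ range over countable bases proves the claim.

\emph{Step 3: steering.}
Fix a sample path and a point $(p,x)$ as in Step 1. We drop the coordinates in $\A_-$, which are negligible by (i) and \eqref{negl}. For a Lipschitz $f\in\mathcal F$ with $f_0=0$, extended by zero to negative arguments, and for $n$ with positive coordinates, define $y^f(n)\in\mathcal Y$ by
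\[
y^f_a(n)=\Phi\bigg(\frac{\{x_a+f_a(n_a-p_a)\}/n_a-x_0/n_0}{\sigma_0\sqrt{1/n_a+1/n_0}}\bigg)^2\qquad(a\in\A_=).
\]
The value $y^0=y^f(p)$ does not depend on $f$. Let $F^f(n)$ be the probability vector proportional to $(\chi_a(y^f(n))\,n_a^{-2h})_a$. It is locally Lipschitz in $n$.

Take $t_j$ from Step 2 and any $L>1$. By Lemma \ref{beta}(c) and \eqref{chi}, $r_s=F^f(N_s/t_j)+o(1)$ uniformly for $t_j\le s\le Lt_j$. By (BC), $N_t=\sum_{s<t}r_s+o(t)$. Gronwall's inequality then shows that $N_{\lfloor\tau t_j\rfloor}/t_j$ converges, uniformly for $1\le\tau\le L$, to the solution of
\begin{equation}\label{ode}
n'=F^f(n),\qquad n(1)=p .
\end{equation}
So every point of this trajectory, normalized to have sum one, is a limit point of $\widehat p_t$.

Now let $y:[0,\tau_1]\to\mathcal Y$ be any $C^1$ path with $y(0)=y^0$ whose coordinates in $\A_=$ stay in $(0,1)$. Define a curve $\zeta$ by
\[
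\zeta_a(\tau)^\kappa=p_a^\kappa+\kappa\int_0^\tau\chi_a(y(s))\,ds,\qquad\text{so that}\quad\zeta_a'=\chi_a(y)\,\zeta_a^{-2h}>0 .
\]
For $a\in\A_=$, the equation $y^f_a(\zeta(\tau))=y_a(\tau)$ can be solved for $f_a(\zeta_a(\tau)-p_a)$. Since $\zeta_a'>0$, this defines a $C^1$ function $f_a$ on $[0,\zeta_a(\tau_1)-p_a]$ with $f_a(0)=0$. We extend it by a constant. For this $f$, the curve $\zeta$ reparametrized by $\sum_a\zeta_a$ solves \eqref{ode}. Hence $\zeta(\tau_1)/\sum_a\zeta_a(\tau_1)$ is a limit point of $\widehat p_t$.

Finally, consider a finite sum $\bar\chi=\sum_il_i\chi(y^i)$, where $l_i>0$ and each $y^i\in\mathcal Y$ has its coordinates in $\A_=$ inside $(0,1)$. Such sums are dense in $\mathcal C$. Choose a path that rests at $y^i$ for time $Rl_i$ and spends total time one in transit. As $R\to\infty$, we have $\zeta_a(\tau_1)^\kappa/(\kappa R)\to\bar\chi_a$. The set of limit points is closed, so it contains $\mathcal P$.

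(iii) If $\A_==\emptyset$ or $k=1$, the cone $\mathcal C$ is a single ray, and $\mathcal P$ is the stated point. Otherwise let $a\in\A_=$, and set $y_b=1$ for the other arms of $\A_+\cup\A_=$. The choices $y_a=0$ and $y_a=1$ give points of $\mathcal P$ with $p_a=0$ and $p_a>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inferior}]
In this proof, sums over $a$ run over the experimental arms. Let $X_{b,t}=\sigma_b^{2h}n_{b,t}^\kappa$ for $b\in\A$, and $y_a=\pi_a^2w_a^2$. By Lemma \ref{beta}(b), $w_a\sim\tilde w_a$. So Lemma \ref{exact} gives $\sigma_a^2n_a^2\Delta_t(a)\sim y_a$ and $\sigma_0^2n_0^2\Delta_t(0)\sim\sum_ay_a$. The ratio $\sum_ay_a^h/(\sum_ay_a)^h$ lies in $[\Lambda_-,\Lambda_+]$. By \eqref{key}, uniformly in $s\le t$,
\begin{equation}\label{balance}
\Lambda_-(X_{0,t}-X_{0,s})-o(t^\kappa)\le\sum_a(X_{a,t}-X_{a,s})\le\Lambda_+(X_{0,t}-X_{0,s})+o(t^\kappa).
\end{equation}

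As in \cite{Russo}, an oversampled arm has an exponentially small probability of being assigned. Put $\xi_{a,t}=n_{a,t}/n_{0,t}$ and fix $\varepsilon'>0$. Suppose that
\begin{equation}\label{over}
\Gamma_a(1,\xi_{a,t})\ge\Gamma_b(1,\xi_{b,t})+\varepsilon'\quad\text{for some }b\geq1 .
\end{equation}
Lemma \ref{beta}(b) then gives $r_{a,t}\le\{\Delta_t(a)/\Delta_t(b)\}^h\le\exp\{-2h\varepsilon'n_{0,t}+o(t)\}$. Since $n_{0,t}\asymp t$, (BC) shows that arm $a$ is assigned at only finitely many times satisfying \eqref{over}.

\emph{Upper bound.} Let $\xi^+=\xi(\Lambda_+)$ and $\varepsilon>0$. By \eqref{balance} with $s=0$, we have $\sum_a\sigma_a^{2h}\xi_{a,t}^\kappa\le\Lambda_+\sigma_0^{2h}+o(1)$. So if $t$ is large and $\xi_{a,t}>\xi_a^++\varepsilon$, some $b$ has $\xi_{b,t}<\xi_b^+$. Then \eqref{over} holds with an $\varepsilon'$ that depends only on $\varepsilon$. Arm $a$ is eventually never assigned at such times. As $n_{0,t}$ increases to infinity, $\limsup\xi_{a,t}\le\xi_a^++\varepsilon$.

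\emph{Lower bound.} Let $\xi^-=\xi(\Lambda_-)$ and
\[
Z_t=\sum_a\sigma_a^{2h}\min(n_{a,t},\,\xi_a^-n_{0,t})^\kappa .
\]
This sequence is nondecreasing, and $Z_t\le\Lambda_-X_{0,t}$. Call $t$ \emph{low} if $Z_t<(1-\varepsilon)\Lambda_-X_{0,t}$. At a low time some $b$ has $\xi_{b,t}<(1-\varepsilon)^{1/\kappa}\xi_b^-$. By \eqref{over}, after some time $s_0$ no experimental arm with $n_{a,t}+1>\xi_a^-n_{0,t}$ is assigned at a low time. Hence $Z_{t+1}-Z_t\ge\sum_a(X_{a,t+1}-X_{a,t})$ at every low time $t>s_0$.

For such a $t$, let $s\in[s_0,t)$ be the last time that is not low, or $s=s_0$ if there is none. By \eqref{balance},
\[
Z_t\ge Z_s+\sum_a(X_{a,t}-X_{a,s+1})\ge(1-\varepsilon)\Lambda_-X_{0,t}-o(t^\kappa).
\]
Since $\varepsilon$ is arbitrary, $Z_t/X_{0,t}\to\Lambda_-$. This forces $\min(\xi_{a,t},\xi_a^-)\to\xi_a^-$ for every $a$.
\end{proof}

\end{document}
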